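\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\allowdisplaybreaks
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{^{\intercal}}
\newcommand{\FR}{F^{\mathcal R}}
\newcommand{\K}{\mathcal K}
\newcommand{\ind}{\mathcal I}
\newcommand{\Sw}{\overline{\mathrm{Sw}}}
\newcommand{\lfp}{\overline{\omega}}
\newcommand{\ur}{\underline r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Policy Iterations with Piecewise Quadratic Lyapunov Functions:
Convergence without Selection, and Near-Optimal Bounds in Polynomial Time
for Piecewise Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

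\begin{abstract}
Adj\'e bounds the reachable values of a piecewise affine system by a policy
iteration started from a piecewise quadratic Lyapunov function. He proves
convergence to a fixed point of a semidefinite relaxation, under a selection
hypothesis and with no rate, and conjectures that the resulting bounds are
optimal. We refute the conjecture and modify the iteration. Given a rational
system and a rational Lyapunov function of the same kind, the new iteration
converges to a fixed point with no selection hypothesis, and outputs its $k$th
invariant in time polynomial in $k$ and the input size. If the closure of every
switching region contains the origin, as for piecewise linear systems on conic
partitions, the bounds of this invariant are at most $1+2^{-k}$ times the
\emph{smallest} fixed point of the relaxation. The proof combines a recent search
algorithm of OpenAI with a new theorem that rounds approximate invariants to exact
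ones without any stability margin.
\end{abstract}

\section{Introduction}
A numerical program is free of overflows when its variables stay within suitable
bounds. A verification tool has to find such bounds by itself, and its user would
like to know how long this takes and how far the answer is from the best one.

We consider loops that choose among affine assignments by means of affine tests,
that is, piecewise affine discrete-time systems. Following Adj\'e~\cite{Adj15}, we
look for an invariant that is the intersection of a box with a sublevel set of a
given piecewise quadratic Lyapunov function. Semidefinite relaxation yields a
monotone map $\FR$ such that each solution of $\FR(\omega)\le\omega$ describes an
invariant. The best of these solutions is the smallest fixed point $\lfp$ of $\FR$.

Policy iteration was brought to such problems by Costan et al.~\cite{CGG05} and was
combined with semidefinite programming in~\cite{AGG12}. It descends through safe
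bounds, but in general it may miss the smallest fixed point. This was repaired
in~\cite{AGG14} for piecewise affine nonexpansive maps, a class to which $\FR$ need
not belong. The ascending iteration of Gawlitza and Seidl~\cite{GS14} does compute
smallest fixed points of semidefinite relaxations. It solves convex programs
exactly, and its proved bound on the number of steps is exponential. Monniaux and
Seidl~\cite{MS26} recently removed the optimization step from this method for
integer, floating-point and min-max affine equations. For a single linear system
with disturbances, Trodden~\cite{Tro16} computes the smallest invariant polytope
with given normals by one linear program.

The main theorem of~\cite{Adj15} (Th.~2 there) says that policy iteration for $\FR$
produces decreasing safe bounds, whose limit is a fixed point if optimal Lagrange
multipliers exist at every step. This hypothesis is called the selection property.
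The theorem gives neither a rate nor a bound on the distance to $\lfp$. The
conclusion of that paper conjectures that the limit is the most precise bound.

The first contribution of the present paper concerns all piecewise affine systems
with rational data and a given rational Lyapunov function (Def.~\ref{def:pql}). We
obtain convergence to a fixed point without the selection property, with $k$ steps
taking time polynomial in $k$ and the input size. We also refute the conjecture: on
a stable linear system of dimension three, the original iteration misses $\lfp$ by
an arbitrarily large factor.

The main contribution is a guarantee of precision (Th.~\ref{th:main}). Suppose that
the closure of every switching region contains the origin. Then the $k$th invariant
$w^k$, computed in polynomial time, satisfies
\[
w^k\le(1+2^{-k})\,\lfp\enspace.
\]
The dimension and the number of cells are part of the input. We assume no
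contraction, no Slater condition and no uniqueness of the fixed point. For
piecewise linear systems with convex homogeneous Lyapunov pieces and positive
initial bounds, $\lfp$ can be replaced by the best invariant of the unrelaxed
problem. For arbitrary switching regions we do not prove the displayed bound. We
prove it with $\lfp$ replaced by any positive solution of $\FR(\omega)\le\omega$
that remains a solution when dilated.

The polynomial bound uses the search algorithm of OpenAI~\cite{Ope26}, which
approximates fixed points of contractions in the maximum norm (see
also~\cite{Fea26,ACIT26}). We obtain a contraction by two classical devices,
logarithmic coordinates~\cite{LN12} and discounting. This alone is not enough. The
discounted fixed point lies \emph{below} the smallest fixed point, so it need not be
safe, and a small residual does not by itself bound the distance between the two.
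For concurrent games, the analogous difficulty forces a doubly exponentially small
discount~\cite{ACIT26}. Our key step is Th.~\ref{th:round}. We introduce a
relaxation that is also at least as tight as linear programming on the box. Each of
its constraints is then either nearly a linear constraint with short coefficients,
which can be enforced exactly, or gains slack under dilation. As a consequence,
polynomially many bits of accuracy suffice.

\subsubsection*{Notations}
Numbers. We write $[d]=\{1,\dots,d\}$. Sizes are binary lengths, and running times
refer to deterministic Turing machines.

Vectors. Inequalities, minima, products, powers and logarithms of vectors are taken
coordinatewise, and $\one$ is the all-ones vector. The coordinates of a lifted state
$(1,x)$ are numbered $0,\dots,d$, with unit vectors $e_0,\dots,e_d$.

Matrices. For symmetric matrices, $M\succeq0$ means positive semidefinite, $M\ge0$
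means entrywise nonnegative, and $\ip QM=\operatorname{tr}(QM)$. We put
$N=e_0e_0\tp$ and $\K(E)=\{M\succeq0\mid EME\tp\ge0\}$.

\section{Piecewise affine discrete-time systems}
A piecewise affine system (PWA) consists of a nonempty bounded polyhedron
$X^0\subseteq\rr^d$, a finite partition $(X^i)_{i\in\ind}$ of $\rr^d$ into polyhedra,
and maps $f^i(x)=A^ix+b^i$. The cell $X^i$ is given by inequalities $T^ix\le c^i$,
some of which may be strict. The dynamics is $\mathbb A(x)=f^i(x)$ for $x\in X^i$,
and the reachable values set is $\mathcal R=\bigcup_{k\ge0}\mathbb A^k(X^0)$. All
coefficients are rational.

The \emph{switching regions} are the nonempty sets $X^{ij}=X^i\cap(f^i)^{-1}(X^j)$.
The set $\Sw$ of their indices $(i,j)$ is found by linear programming. Put
\[
F^i=\begin{pmatrix}1&0\\ b^i&A^i\end{pmatrix},\qquad
E^i=\begin{pmatrix}1&0\\ c^i&-T^i\end{pmatrix},\qquad
E^{ij}=\begin{pmatrix}1&0\\ c^i&-T^i\\ c^j-T^jb^i&-T^jA^i\end{pmatrix}.
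\]
For $(i,j)\in\Sw$, the closure of $X^{ij}$ is $\{x\mid E^{ij}(1,x)\ge0\}$.

\begin{definition}[Centered systems]
A PWA is \emph{centered} if the closure of every switching region contains $0$, that
is, $E^{ij}e_0\ge0$ for all $(i,j)\in\Sw$. It is \emph{piecewise linear} if $b^i=0$
and $c^i=0$ for all $i\in\ind$.
\end{definition}
Piecewise linear systems are centered, and so are affine systems with one cell.
Neither notion restricts $X^0$.

\section{Piecewise quadratic Lyapunov functions}
Let $L(x)=x\tp P^ix+2x\tp q^i$ for $x\in X^i$, and let
$Q^i=\left(\begin{smallmatrix}0&(q^i)\tp\\ q^i&P^i\end{smallmatrix}\right)$.

\begin{definition}[Rational PQL functions]\label{def:pql}
We call $(L,\alpha,\beta)$ a rational PQL function if the $Q^i$, $\alpha>0$ and
$\beta$ are rational, $L\le\alpha$ on $X^0$, and there exist symmetric matrices
$W^i,U^{ij}\ge0$ such that
\begin{align}
Q^i+(\beta-\alpha)N-\textstyle\sum_{l\in[d]}e_le_l\tp-(E^i)\tp W^iE^i&\succeq0
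&&(i\in\ind),\label{eq:bounded}\\
Q^i-(F^i)\tp Q^jF^i-(E^{ij})\tp U^{ij}E^{ij}&\succeq0
&&((i,j)\in\Sw).\label{eq:decrease}
\end{align}
\end{definition}
Every rational feasible solution with $\alpha>0$ of Problem (PSD) of~\cite{Adj15}
gives such a function. We do not need it to be optimal. The additional semidefinite
multipliers of~\cite{Adj15} are omitted throughout, since setting them to zero
preserves each matrix inequality.

We fix a PWA and a rational PQL function, and call them \emph{the data}.
By~\eqref{eq:bounded}, $\|x\|_2^2\le L(x)+\beta-\alpha$ for all $x$, so
$\|x\|_2^2\le\beta$ on $X^0$. By~\eqref{eq:decrease}, $L\circ\mathbb A\le L$. We will
use the matrix form of these facts.

\begin{lemma}\label{lem:lyap}
Let $(i,j)\in\Sw$, $M\in\K(E^{ij})$ and $M'=F^iM(F^i)\tp$. Then
$\ip{Q^j}{M'}\le\ip{Q^i}M$, and $M'_{ll}\le\ip{Q^i}M+(\beta-\alpha)M_{00}$ for all
$l\in[d]$.
\end{lemma}
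\begin{proof}
For the first inequality, pair~\eqref{eq:decrease} with $M$. The rows of $E^jF^i$ are
rows of $E^{ij}$, so $M'\in\K(E^j)$. For the second, pair~\eqref{eq:bounded} for the
cell $j$ with $M'$, and use the first inequality and $M'_{00}=M_{00}$.
\end{proof}

We also fix an integer $R\ge1$ and a rational $\sigma\in(0,1/2]$, both of polynomial
size, such that
\begin{equation}\label{eq:sigma}
R^2\ge\max\{\alpha,\beta\},\qquad
4R^2\sigma^2\textstyle\sum_{k,l}|Q^i_{kl}|\le\alpha\quad(i\in\ind)\enspace.
\end{equation}

\section{Sublevel Modelisation}
Let $\Omega=\{\omega\in\rr_+^{d+1}\mid\omega_{d+1}=\alpha\}$. To $\omega\in\Omega$ we
attach the set
\[
C(\omega)=\{x\in\rr^d\mid x_l^2\le\omega_l\text{ for all }l\in[d],\ L(x)\le\alpha\}
\enspace.
\]
We call $\omega$ an \emph{invariant} if
$X^0\cup\mathbb A(C(\omega))\subseteq C(\omega)$. In that case
$\mathcal R\subseteq C(\omega)$. The vector $\omega^0=(\beta,\dots,\beta,\alpha)$ is
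an invariant. Since $C$ turns infima into intersections, an infimum of invariants is
an invariant. Hence there is a smallest invariant $\omega^\sharp$.

For $l\in[d]$, let $r^0_l=\sup_{x\in X^0}|x_l|$, a rational given by linear
programming, and let $X^0_l=(r_l^0)^2$. For the initial bound on $L$ we take
$X^0_{d+1}=\alpha$, the value used by the iteration of~\cite{Adj15}.

\section{Policy Iteration Algorithm}
\subsection{Relaxed functionals}
Write $Q^i_l=e_le_l\tp$ for $l\in[d]$ and $Q^i_{d+1}=Q^i$. For $(i,j)\in\Sw$,
$l\in[d+1]$ and $\omega\in\rr_+^{d+1}$, the relaxation of~\cite{Adj15} is
\begin{align}
\FR_{ij,l}(\omega)
&=\inf\Big\{\lambda_0+\sum_k\lambda_k\omega_k\ \Big|\
\lambda_0N+\sum_k\lambda_kQ^i_k-(F^i)\tp Q^j_lF^i-(E^{ij})\tp YE^{ij}\succeq0\Big\}
\label{eq:dual}\\
&=\sup\big\{\ip{Q^j_l}{F^iM(F^i)\tp}\ \big|\ M\in\K(E^{ij}),\ M_{00}=1,\
\ip{Q^i_k}M\le\omega_k\text{ for all }k\big\}.\label{eq:primal}
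\end{align}
Here $k$ ranges over $[d+1]$, and $\lambda_0\in\rr$, $\lambda_k\ge0$, $Y\ge0$. The two
values agree, with $\sup\emptyset=-\infty$, because~\eqref{eq:dual} is strictly
feasible for large $\lambda_0,\dots,\lambda_d$. Finally,
$\FR_l=\max\{X^0_l,\max_{(i,j)\in\Sw}\FR_{ij,l}\}$.

By~\eqref{eq:dual}, $\FR$ is monotone and upper semicontinuous. By
Lemma~\ref{lem:lyap}, it maps $\Omega$ into $\{\omega\in\Omega\mid\omega\le\omega^0\}$.
Tarski's theorem gives a smallest fixed point $\lfp$, which lies in $\Omega$. Taking
$M=(1,x)(1,x)\tp$ in~\eqref{eq:primal} shows that every $\omega\in\Omega$ with
$\FR(\omega)\le\omega$ is an invariant.

\begin{definition}
A vector $\omega\in\Omega$ is \emph{strict} if $\FR_l(\omega)<\omega_l$ for all
$l\in[d]$. It is \emph{radial} if all its coordinates are positive and
$\FR_l(t\omega)\le t\omega_l$ for all $t\ge1$ and $l\in[d]$.
\end{definition}
For instance, $(R^2,\dots,R^2,\alpha)$ is radial by Lemma~\ref{lem:lyap}.

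We now introduce a second functional. It acts on the half-widths $r\in\rr_+^d$ of the
box and bounds each sign of each coordinate separately. A \emph{branch} is a tuple
$h=(i,j,l,s)$ with $(i,j)\in\Sw$, $l\in[d]$ and $s=\pm1$. We put $l(h)=l$ and
$a_h=s(F^i)\tp e_l$, and define
\begin{align}
g_h(r)&=\max\left\{a_h\tp m\ \left|\
\begin{array}{l}M\in\K(E^{ij}),\quad M\succeq mm\tp,\quad E^{ij}m\ge0,\\
M_{00}\le1,\quad M_{kk}\le r_k^2\ (k\in[d]),\quad\ip{Q^i}M\le\alpha
\end{array}\right.\right\},\label{eq:g}\\
\bar g_h(r)&=\max\{a_h\tp z\mid E^{ij}z\ge0,\ |z_0|\le1,\ |z_k|\le r_k\ (k\in[d])\}.
\label{eq:gbar}
\end{align}
Both feasible sets are compact and contain $0$. The \emph{signed functional} is
\[
G_l(r)=\max\{r^0_l,\ \max_{h:\,l(h)=l}g_h(r)\},\qquad l\in[d]\enspace.
\]

\begin{proposition}\label{prop:g}
For every branch $h$ and every $r\in\rr_+^d$:
\begin{enumerate}
\item $g_h$ and $\bar g_h$ are monotone, and $g_h(tr)\le tg_h(r)$ and
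$\bar g_h(tr)\le t\bar g_h(r)$ for $t\ge1$;
\item $0\le g_h(r)\le\min\{R,\bar g_h(r)\}$;
\item if $r\le2R\one$, then $g_h(\sigma r)\ge\sigma\bar g_h(r)$;
\item the function $t\mapsto g_h(\sqrt t\,r)^2$ is concave on $\rr_+$.
\end{enumerate}
\end{proposition}
\begin{proof}See the appendix.\end{proof}

Thus $G$ is monotone and $G\le R\one$. Let $\mu$ be its smallest fixed point, which is
also the smallest solution of $G(r)\le r$. We write
$\omega(r)=(r_1^2,\dots,r_d^2,\alpha)$.

\begin{proposition}[Safety and precision]\label{prop:compare}
If $G(r)\le r$, then $\omega(r)$ is an invariant. Moreover:
\begin{enumerate}
\item if the system is centered, then $\omega(\mu)\le\lfp$;
\item if it is piecewise linear, and $q^i=0$, $P^i\succeq0$, $X^0_l>0$ for all $i$
and $l$, then $\omega(\mu)=\omega^\sharp$;
\item for any system, $\omega(\mu)\le\omega$ for every radial $\omega$.
\end{enumerate}
\end{proposition}
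\begin{proof}See the appendix.\end{proof}

\subsection{Policy definition}
We use two kinds of policies. A \emph{quadratic policy} $\pi$ chooses, for each
$(i,j)\in\Sw$ and $l\in[d]$, a monotone affine function
$F^\pi_{ij,l}\ge\FR_{ij,l}$. We set
$F^\pi_l=\max\{X^0_l,\max_{(i,j)}F^\pi_{ij,l}\}$, so that $F_l^\pi\ge\FR_l$. The
selection property asks for functions that are exact at a given point. The next
proposition replaces it.

\begin{proposition}[Approximate selection]\label{prop:eval}
Given rational $\omega\in\Omega$ and $\delta>0$, one can compute in polynomial time a
rational quadratic policy $\pi=\pi(\omega,\delta)$ such that
\begin{equation}\label{eq:select}
F^\pi_l(\omega)\le\FR_l(\omega+\delta\one)+\delta\qquad(l\in[d])\enspace.
\end{equation}
Given rational $r\ge0$ and $\delta>0$, one can compute $G(r)$ within $\delta$ in
polynomial time.
\end{proposition}
\begin{proof}See the appendix.\end{proof}

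The second kind comes from the dual of the linear program~\eqref{eq:gbar}:
\begin{equation}\label{eq:lp}
\bar g_h(r)=\min\{\nu\tp(1,r)\mid y\ge0,\ -\nu\le a_h+(E^{ij})\tp y\le\nu\}\enspace.
\end{equation}
The polyhedron of pairs $(\nu,y)$ lies in the nonnegative orthant and does not depend
on $r$. A \emph{linear policy} for $h$ is the component $\nu$ of one of its vertices.
It is nonnegative and its size is polynomial in the size of the data alone. An
optimal linear policy at a rational point $r$ is found in polynomial time.

Algorithm~\ref{alg} maintains two sequences. The sequence $v^k$ descends to a fixed
point of $\FR$, and $w^k$ is the output. Step 1 is the improvement step
of~\cite{Adj15} with approximate policies. Step 2 is a classical ascending
iteration~\cite{CC77} on a finite grid. Step 3 is the subject of the next subsection.

\begin{algorithm}[ht]
\caption{Policy iteration without selection}\label{alg}
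Set $v^0=w^0=\omega^0$. For $k=1,2,\dots$:
\begin{enumerate}
\item Round the first $d$ coordinates of $v^{k-1}$ up to multiples of $2^{-k}$, to get
$\hat v$. Let $\pi=\pi(\hat v,2^{-k})$ and
$I=\{l\in[d]\mid F^\pi_l(v^{k-1})\le v^{k-1}_l\}$. Let $\tilde v$ solve the linear
program
\[
\min\Big\{\textstyle\sum_lv_l\ \Big|\ v\in\Omega,\ F^\pi_l(v)\le v_l\ (l\in I),\
v_l=v^{k-1}_l\ (l\notin I)\Big\}.
\]
\item Set $\kappa=R^2/k$ and $\check v=(0,\dots,0,\alpha)$. While some $l\in[d]$
satisfies $\check v_l<\min\{\beta,F_l^{\pi(\check v,\kappa)}(\check v)\}$, replace
$\check v_l$ by $\min\{\beta,\check v_l+\kappa\}$ for one such $l$.
\item Compute a rational $r$ with $G(r)\le r$ and
$\omega(r)\le(1+2^{-k})\,\omega(\mu)$, by Th.~\ref{th:mu}.
\item Set $v^k=\min\{\tilde v,\check v\}$ and output
$w^k=\min\{w^{k-1},v^k,\omega(r)\}$.
\end{enumerate}
\end{algorithm}

\subsection{Details and analysis of the algorithm}
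\paragraph*{Initialization}
We first find the zero coordinates of $\mu$ and a positive lower bound on the others.
Start from $\ur=r^0$. While some branch $h$ has $\ur_{l(h)}=0$ and $\bar g_h(\ur)>0$,
set $\ur_{l(h)}=\sigma\bar g_h(\ur)$. The inequality $\ur\le\mu$ is preserved, because
\[
\sigma\bar g_h(\ur)\le g_h(\sigma\ur)\le g_h(\mu)\le\mu_{l(h)}\enspace.
\]
There are at most $d$ updates. By~\eqref{eq:lp}, each of them multiplies a common
denominator of $\ur$ by an integer of size polynomial in the data. So the procedure
takes polynomial time.

Let $J$ be the final support of $\ur$. Any $r\ge0$ supported in $J$ satisfies
$r\le t\ur$ for some $t\ge1$. If $l(h)\notin J$, this gives
$g_h(r)\le t\bar g_h(\ur)=0$. Hence $G$ maps $[0,R]^J\times\{0\}$ into itself, and the
support of $\mu$ is $J$. If $J$ is empty, then $\mu=0$ and Step 3 returns $0$.

Otherwise we fix $r_k=0$ for $k\notin J$, and discard these coordinates together with
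the branches having $l(h)\notin J$. In~\eqref{eq:g} and~\eqref{eq:gbar} this only
deletes variables that are forced to vanish. We also replace $r^0$ by $\ur$ in the
definition of $G$. Since $r^0\le\ur\le\mu$, the solutions of $G(r)\le r$ do not change.
Until the end of the proof of Th.~\ref{th:mu}, we may therefore assume
\[
\ur\le G(r)\le R\one\ \text{ for all }r,\qquad
r_{\min}:=\min\{1,\ur_1,\dots,\ur_d\}>0\enspace.
\]

\paragraph*{Approximate invariants}
We use the following result of OpenAI~\cite{Ope26}. We state it in the form given by
Asadi, Chatterjee, Ibsen-Jensen and Totzke~\cite[Th.~2.5]{ACIT26}, with their sparsity
parameters set to $(B,B+1)$.

\begin{proposition}[\cite{Ope26,ACIT26}]\label{prop:search}
Let $S:\zz^d\to\{-1,1\}^d$. Call a pair $(s,t)\in\{-1,1\}\times\zz^d$ consistent if,
for all $p\in\zz^d$ and $l\in[d]$,
\[
s(t_l-p_l)=\max_k s(t_k-p_k)\ge0\quad\Longrightarrow\quad S_l(p)=s\enspace.
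\]
There is a deterministic algorithm which, given $d$, an integer $B\ge0$ and query
access to $S$, returns $p\in\zz^d$ such that $s(t-p)\le0$ for every consistent pair
with $\|t\|_\infty\le2^B$. Its running time, and the number and size of its queries,
are polynomial in $d$ and $B$.
\end{proposition}

\begin{proposition}\label{prop:approx}
Given a rational $\delta\in(0,1]$, one can compute in polynomial time a rational $u$
with $\ur\le u\le(1+\delta)\mu$ and $G(u)\le(1+\delta)u$.
\end{proposition}
\begin{proof}See the appendix.\end{proof}

\paragraph*{Smallest fixed point computation}
The vector $u$ need not be safe, and so far nothing prevents it from being far below
$\mu$. The next theorem settles both points. Let $n$ be the number of branches.

\begin{theorem}[Rounding]\label{th:round}
There is a rational $\Gamma\ge1$, computable in polynomial time from the data, with the
following property. Let $\eta\in(0,1]$ be rational, $\rho=\eta\sigma^2/(8\Gamma)$ and
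$\delta=\rho^{n+1}$. From any rational $u$ with $\ur\le u\le2R\one$ and
$G(u)\le(1+\delta)u$, one can compute in polynomial time a rational $r$ such that
\[
G(r)\le r\qquad\text{and}\qquad u\le r\le(1+\eta)^2u\enspace.
\]
\end{theorem}
\begin{proof}
(1) \emph{Choice of $\Gamma$.} Consider all systems
\begin{equation}\label{eq:system}
\nu_h\tp(1,x)\le x_{l(h)}\qquad(h\in\mathcal B)
\end{equation}
in $x\in\rr^d$, where $\mathcal B$ is a set of branches and $\nu_h$ is a linear policy
for $h$. Their sizes are bounded by one polynomial in the size of the data. Hence we
can compute an integer $\Gamma_0\ge1$ of polynomial size with this property: if a
point violates each inequality of such a system by at most $\tau'<1/\Gamma_0$, then
the system has a solution within $\Gamma_0\tau'$ of that point in the maximum norm.
Indeed, the least nonnegative uniform violation is the value of a linear program of
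polynomial size. It is thus zero or at least $1/\Gamma_0$, so the system is feasible.
The distance is then bounded by Hoffman's error bound~\cite{Hof52}, whose constant is
at most $d$ times the largest absolute entry of the inverse of a nonsingular submatrix
of the system~\cite[Th.~10.5]{Sch86}. We put $\Gamma=8R\Gamma_0/r_{\min}$.

(2) \emph{Separation of the branches.} For each branch, compute an optimal linear
policy $\nu_h$ at $u$ and the number $\varepsilon_h=\bar g_h(u)/u_{l(h)}-1$. One of the
$n+1$ disjoint intervals $(\rho^{s+1},\rho^s]$, $0\le s\le n$, contains none of these
$n$ numbers. Call it $(\tau,\varepsilon]$. Then
\begin{equation}\label{eq:scales}
\delta\le\tau=\rho\varepsilon,\qquad
\Gamma\tau=\eta\sigma^2\varepsilon/8\le\eta/8,\qquad
3\tau\le\sigma^2\varepsilon\enspace.
\end{equation}
Let $\mathcal B=\{h\mid\varepsilon_h\le\tau\}$. Every other branch has
$\varepsilon_h>\varepsilon$.

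(3) \emph{Construction of $r$.} The point $u$ violates~\eqref{eq:system} by at most
$2R\tau<1/\Gamma_0$. By (1), there is a solution $x$ with
$(1-\theta)u\le x\le(1+\theta)u$, where $\theta=\Gamma\tau/4$. The constant terms of the
$\nu_h$ are nonnegative, so multiplying a solution by a factor at least $1$ gives a
solution. Thus $x/(1-\theta)$ is a solution between $u$ and $(1+4\theta)u$. By linear
programming we can therefore find a rational solution $u'$ of~\eqref{eq:system} with
$u\le u'\le(1+\Gamma\tau)u$. We set $r=(1+\eta)u'$. Then
$\ur\le u\le r\le(1+\eta)^2u$, and it remains to prove $g_h(r)\le r_{l(h)}$ for all $h$.

(4) \emph{Branches in $\mathcal B$.} The vector $r$ also solves~\eqref{eq:system}, so
$g_h(r)\le\bar g_h(r)\le\nu_h\tp(1,r)\le r_{l(h)}$.

(5) \emph{Branches outside $\mathcal B$.} Let $l=l(h)$ and
$\psi(t)=g_h(\sqrt t\,u)^2/u_l^2-t$. By Prop.~\ref{prop:g}, $\psi$ is concave and
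\[
\psi(\sigma^2)\ge\sigma^2\big((1+\varepsilon)^2-1\big)\ge2\sigma^2\varepsilon\enspace.
\]
On the other hand, $\psi(1)\le(1+\delta)^2-1\le3\tau$. By~\eqref{eq:scales}, the chord
of $\psi$ over $[\sigma^2,1]$ has slope at most $-\sigma^2\varepsilon$. Concavity gives
$\psi(t)\le3\tau-(t-1)\sigma^2\varepsilon$ for all $t\ge1$.

Take $t=(1+\eta)^2(1+\Gamma\tau)^2$. Then $r\le\sqrt t\,u$, $t-1\ge2\eta$ and
$t\le(1+\eta)^2+12\Gamma\tau$. Therefore
\[
g_h(r)^2/u_l^2\le t+\psi(t)\le(1+\eta)^2+15\Gamma\tau-2\eta\sigma^2\varepsilon
\le(1+\eta)^2\enspace,
\]
where the last step uses~\eqref{eq:scales}. Hence $g_h(r)\le(1+\eta)u_l\le r_l$.
\end{proof}

\begin{theorem}\label{th:mu}
For any PWA with a rational PQL function and any $k\ge1$, one can compute a rational
$r$ with $G(r)\le r$ and $\omega(\mu)\le\omega(r)\le(1+2^{-k})\,\omega(\mu)$, in time
polynomial in $k$ and the size of the data.
\end{theorem}
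\begin{proof}
After the initialization, take $\eta=2^{-k}/12$ and $\delta$ as in
Th.~\ref{th:round}. The size of $\delta$ is polynomial, and $\delta\le\eta$.
Prop.~\ref{prop:approx} gives $u\le(1+\eta)\mu\le2R\one$, and Th.~\ref{th:round} turns
it into $r\le(1+\eta)^3\mu$ with $G(r)\le r$. The latter inequality implies $r\ge\mu$.
Finally, $(1+\eta)^6\le\exp(2^{-k-1})\le1+2^{-k}$.
\end{proof}

\paragraph*{Convergence}
We can now state the main result.

\begin{theorem}\label{th:main}
Consider a PWA with rational coefficients and a rational PQL function.
Algorithm~\ref{alg} computes nonincreasing rational sequences $w^k\le v^k\le\omega^0$.
Its first $k$ rounds take time polynomial in $k$ and the size of the data. Moreover,
for all $k\ge1$:
\begin{enumerate}
\item $\FR(v^k)\le v^k$, and the limit $v^\infty$ satisfies $\FR(v^\infty)=v^\infty$.
\item $w^k$ and the limit $w^\infty$ are invariants. In particular,
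$\mathcal R\subseteq C(w^\infty)\subseteq C(w^k)$.
\item If the system is centered, then $w^k\le(1+2^{-k})\,\lfp$.
\item If it is piecewise linear, and $q^i=0$, $P^i\succeq0$, $X^0_l>0$ for all $i$ and
$l$, then $\omega^\sharp\le w^k\le(1+2^{-k})\,\omega^\sharp$.
\item For any system, $w^k\le(1+2^{-k})\,\omega$ for every radial $\omega$. If $\omega$
is strict, then $v^k\le\omega$ once $k$ is large enough.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We have $\FR(v^0)\le v^0$. Assume $\FR(v^{k-1})\le v^{k-1}$. The feasible set of
Step 1 contains $v^{k-1}$, and it is closed, bounded below and stable under minima. So
$\tilde v$ is its smallest element, and $\tilde v\le v^{k-1}$. For $l\in I$ we have
$\FR_l(\tilde v)\le F^\pi_l(\tilde v)\le\tilde v_l$. For $l\notin I$ we have
$\FR_l(\tilde v)\le\FR_l(v^{k-1})\le v^{k-1}_l=\tilde v_l$.

Step 2 stops after at most $dk$ updates. At that point, each $\check v_l$ with $l\in[d]$
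is at least $\beta$ or at least the value of a quadratic policy at $\check v$. Hence
$\FR(\check v)\le\check v$. By monotonicity, $\FR(v^k)\le v^k\le v^{k-1}$. The limit
thus exists, and $\FR(v^\infty)\le v^\infty$.

For the reverse inequality, note that the vector of $\Omega$ with coordinates
$\min\{v^{k-1}_l,F^\pi_l(v^{k-1})\}$, $l\in[d]$, is feasible in Step 1.
With~\eqref{eq:select}, this gives
\[
v^k_l\le F^\pi_l(v^{k-1})\le F^\pi_l(\hat v)\le\FR_l(v^{k-1}+2^{1-k}\one)+2^{-k}\enspace.
\]
Upper semicontinuity yields $v^\infty_l\le\FR_l(v^\infty)$. The last coordinates of
$v^\infty$ and $\FR(v^\infty)$ both equal $\alpha$.

(2) The vectors $v^k$ and $\omega(r)$ are invariants, by (1) and
Prop.~\ref{prop:compare}. Infima of invariants are invariants.

(3) and (4) We have $w^k\le(1+2^{-k})\,\omega(\mu)$ by Step 3, and
$\omega^\sharp\le w^k$ by (2). Apply Prop.~\ref{prop:compare}.

(5) The radial case follows in the same way. Let $\omega$ be strict. By upper
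semicontinuity, for large $k$ we have $\FR_l(\omega+\kappa\one)+2\kappa\le\omega_l$ for
all $l\in[d]$. Step 2 starts with $\check v\le\omega$. If this inequality holds and the
coordinate $l$ is updated, then~\eqref{eq:select} gives
$\check v_l+\kappa<\FR_l(\omega+\kappa\one)+2\kappa\le\omega_l$. So the inequality is
preserved, and $v^k\le\omega$.

It remains to bound the time. The vector $\hat v$ is bounded and its first $d$
coordinates have denominator $2^k$. Hence the policy of Step 1 has size polynomial in
$k$ and the data, whatever the size of $v^{k-1}$. The vector $v^{k-1}$ enters the
linear program only through $I$ and the right-hand sides. By Cramer's rule, round $k$
multiplies a common denominator of $v^{k-1}$ by an integer of size polynomial in $k$
and the data. As $0\le v^k\le\omega^0$, all sizes remain polynomial. We conclude with
Prop.~\ref{prop:eval} and Th.~\ref{th:mu}.
\end{proof}

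Since the policies are approximate, two consecutive iterates may coincide before the
limit is reached. Also, $w^k$ need not satisfy $\FR(w^k)\le w^k$, because its safety may
rest on $G$. Assertion 3 gives an exact invariant at least as precise as $\lfp$ up to
the factor $1+2^{-k}$. It does not claim to locate $\lfp$ itself.

\section{Example}
We show that the iteration of~\cite{Adj15} can be arbitrarily far from optimal. Let
$0<s<1$ be rational. Take the single cell $\rr^3$ and
\[
X^0=[-1,1]\times[-s,s]^2,\qquad
\mathbb A(x)=\Big(0,\ \frac{x_2+x_3}2,\ \frac{x_2-x_3}2\Big)\enspace.
\]
This linear system satisfies $\|\mathbb A(x)\|_2^2\le\|x\|_2^2/2$.

\paragraph*{The Lyapunov function}
Problem (PSD) of~\cite{Adj15} minimizes $\alpha+\beta$. The choice $L(x)=\|x\|_2^2$,
$\alpha=\beta=1+2s^2$ is feasible, the initial condition being certified by
\[
\alpha-L(x)=(1-x_1)(1+x_1)+(s-x_2)(s+x_2)+(s-x_3)(s+x_3)\enspace.
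\]
Every feasible solution has $\beta\ge1+2s^2$, and $P\succeq\operatorname{Id}$
by~\eqref{eq:bounded}. Averaging $L$ over the vertices of $X^0$ gives
$\alpha\ge P_{11}+s^2(P_{22}+P_{33})\ge1+2s^2$. At an optimum, $P$ thus has unit
diagonal, so $P=\operatorname{Id}$. Then $L\le\alpha$ at the vertices forces $q=0$. The
optimal triple $(L,\alpha,\beta)$ is therefore unique.

\paragraph*{The original iteration}
For $\omega$ near $\omega^0=\alpha\one$, we have $\FR_{11,1}(\omega)=0$ and
$\FR_{11,l}(\omega)=\omega_4/2$ for $l=2,3,4$. The upper bounds come from
$\|\mathbb A(x)\|_2^2\le L(x)/2$, and they are attained at
$x=\sqrt{\omega_4/2}\,(0,1,\pm1)$. An affine majorant that is exact at $\omega^0$ must
coincide with these affine functions. So the initial policy prescribed in~\cite{Adj15}
is unique. Its smallest fixed point is
\[
\omega'=(1,\ \alpha/2,\ \alpha/2,\ \alpha)\enspace.
\]
The same two points show that $\FR(\omega')=\omega'$, so the iteration returns $\omega'$.

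\paragraph*{The smallest fixed point}
The inequality $(x_2\pm x_3)^2/4\le(x_2^2+x_3^2)/2$ gives
$\FR_{11,l}(\omega)\le(\omega_2+\omega_3)/2$ for $l=2,3$. Hence
$\lfp=\omega^\sharp=(1,s^2,s^2,\alpha)$. The ratio $\omega'_2/\lfp_2=1+1/(2s^2)$ is
unbounded as $s\to0$, which refutes the conjecture. By Th.~\ref{th:main},
Algorithm~\ref{alg} gives $\lfp\le w^k\le(1+2^{-k})\,\lfp$.

Finally, let $\omega\in\Omega$ and $t=\min\{\omega_2,\omega_3\}\le\alpha/2$. The points
$\sqrt t\,(0,1,\pm1)$ show that $\FR_2(\omega)\ge t$ and $\FR_3(\omega)\ge t$, so $\omega$
is not strict. Thus a guarantee relative to strict vectors alone would not improve on
$\omega'$. This is why Th.~\ref{th:round} has to work without a margin.

\section{Conclusion and Future Works}
For rational data, the selection property can be removed from policy iteration with
piecewise quadratic Lyapunov functions. For centered systems, the precision of the
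smallest fixed point, which the original iteration can miss, is reached up to a factor
$1+2^{-k}$ in polynomial time.

We have not determined the complexity of matching $\lfp$ for systems that are not
centered. Our polynomial also inherits a high degree from the search algorithm, and we
make no claim of practical efficiency. The rounding step, however, only solves linear
programs and accepts approximate invariants of any origin. It would be worth combining
it with faster heuristics.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:g}]
(1) The feasible sets grow with $r$. If $(m,M)$ and $z$ are feasible at $tr$ with
$t\ge1$, then $(m/t,M/t^2)$ and $z/t$ are feasible at $r$, since $\alpha>0$.

(2) The pair $(0,0)$ is feasible. If $(m,M)$ is feasible, then $m_k^2\le M_{kk}$ for all
$k$, so $m$ is feasible in~\eqref{eq:gbar}. By Lemma~\ref{lem:lyap},
$(a_h\tp m)^2\le a_h\tp Ma_h\le\alpha+(\beta-\alpha)M_{00}\le R^2$.

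(3) Let $z$ be optimal in~\eqref{eq:gbar}, so that $\|z\|_\infty\le2R$.
By~\eqref{eq:sigma}, the pair $(\sigma z,\sigma^2zz\tp)$ is feasible in~\eqref{eq:g} at
$\sigma r$.

(4) Let $(m,M)$ and $(m',M')$ be optimal at $\sqrt t\,r$ and $\sqrt{t'}\,r$, with values
$g,g'\ge0$. Let $\theta,\theta'\ge0$ have sum $1$, and put
$g''=(\theta g^2+\theta'(g')^2)^{1/2}$. We may assume $g''>0$. Set
\[
m''=(\theta gm+\theta'g'm')/g'',\qquad M''=\theta M+\theta'M'\enspace.
\]
For every vector $\xi$, the Cauchy--Schwarz inequality gives
$(\xi\tp m'')^2\le\theta(\xi\tp m)^2+\theta'(\xi\tp m')^2\le\xi\tp M''\xi$. The remaining
constraints at $\sqrt{\theta t+\theta't'}\,r$ hold by linearity, and $a_h\tp m''=g''$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $G(r)\le r$. Then $r\ge r^0$, so $X^0\subseteq C(\omega(r))$. Let
$x\in C(\omega(r))\cap X^{ij}$ and $z=(1,x)$. The pair $(z,zz\tp)$ is feasible
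in~\eqref{eq:g} for each branch $(i,j,l,\pm1)$, so $|f^i(x)_l|\le r_l$. As
$L(f^i(x))\le L(x)\le\alpha$, the vector $\omega(r)$ is an invariant.

In each of the three cases, let $\omega$ be the vector to which $\omega(\mu)$ is
compared, and put $r_l=\sqrt{\omega_l}$ for $l\in[d]$. Then $r\ge r^0$. Let $(m,M)$ be
feasible in~\eqref{eq:g} at $r$ for a branch $h=(i,j,l,s)$. We prove $a_h\tp m\le r_l$.
This gives $G(r)\le r$, hence $\mu\le r$. Note that $a_h\tp Ma_h\le\omega_l$ is
sufficient, and that $a_h\tp Ma_h$ is the objective of~\eqref{eq:primal}.

(1) Since the system is centered, $N\in\K(E^{ij})$. Also $\ip{Q^i_k}N=0$ for all
$k\in[d+1]$. So $M+(1-M_{00})N$ is feasible in~\eqref{eq:primal} at $\lfp$. Its
objective value is at least $a_h\tp Ma_h$, whence $a_h\tp Ma_h\le\lfp_l$.

(2) Write $m=(m_0,x)$. As the system is piecewise linear, $E^{ij}m\ge0$ puts $x$ in the
closure of $X^{ij}$, which is a cone, and $a_h\tp m=s(A^ix)_l$. We have $|x_k|\le r_k$,
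and $x\tp P^ix\le\ip{Q^i}M\le\alpha$ because $Q^i\succeq0$. For $0<\theta<1$, the point
$\theta x$ satisfies these bounds strictly, since all $r_k$ and $\alpha$ are positive.
It is therefore a limit of points of $X^{ij}\cap C(\omega^\sharp)$. Invariance gives
$\theta|(A^ix)_l|\le r_l$, and we let $\theta\to1$. Thus $\omega(\mu)\le\omega^\sharp$.
Equality holds because $\omega(\mu)$ is an invariant.

(3) If $M_{00}>0$, put $t=1/M_{00}\ge1$. Then $tM$ is feasible in~\eqref{eq:primal} at
$t\omega$, so $t\,a_h\tp Ma_h\le t\omega_l$. If $M_{00}=0$, choose $x\in X^{ij}$ and put
$z=(1,x)$. As $\omega$ is positive, $zz\tp$ is feasible in~\eqref{eq:primal} at
$t_0\omega$ for some $t_0\ge1$. For every $t>0$, the matrix $zz\tp+tM$ is then feasible
at $(t_0+t)\omega$. So $t\,a_h\tp Ma_h\le(t_0+t)\omega_l$, and we let $t\to\infty$.
\end{proof}

Proposition~\ref{prop:eval} follows from the next lemma, whose proof uses facial
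reduction~\cite{BW81} and a penalty to avoid any Slater condition.

\begin{lemma}\label{lem:sdp}
Let $E$ be a rational matrix with first row $e_0\tp$ such that $E(1,x)\ge0$ for some
$x\in\rr^p$. Let $H_0,H_{p+1}$ be rational symmetric matrices, let $H_k=e_ke_k\tp$ for
$k\in[p]$, and put
\[
\phi(\omega)=\sup\{\ip{H_0}M\mid M\in\K(E),\ M_{00}=1,\ \ip{H_k}M\le\omega_k\
(k\in[p+1])\}\enspace.
\]
Given these matrices and rational $\omega\ge0$ and $\delta>0$, one can compute in
polynomial time rational $\lambda_0$ and $\lambda\in\rr_+^{p+1}$ such that
$\phi(v)\le\lambda_0+\lambda\tp v$ for all $v$, and
$\lambda_0+\lambda\tp\omega\le\max\{0,\phi(\omega+\delta\one)\}+\delta$.
\end{lemma}
\begin{proof}
By linear programming, find the rows $a\tp$ of $E$ that vanish on the cone
$\{z\mid Ez\ge0\}$. The first row is not among them. For such a row, Farkas' lemma gives
$-a=E\tp y$ with $y\ge0$. Every $M\in\K(E)$ then satisfies $a\tp Ma=-y\tp EMa\le0$, so
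$Ma=0$. Let the columns of $V$ be a rational basis of the common kernel of these rows.
Let $E'$ consist of the other rows of $E$, multiplied by $V$. Then
$\K(E)=V\K(E')V\tp$.

There is a rational $z$ of polynomial size such that all entries of $E'z$ are positive.
Add a small multiple of the identity to $zz\tp$ and rescale. This gives
$M^\circ\succ0$ of polynomial size such that $(VM^\circ V\tp)_{00}=1$ and all entries of
$E'M^\circ(E')\tp$ are positive.

Let $c=\sum_{k,l}|(H_0)_{kl}|$ and $\Lambda=c+2+c(1+\|\omega\|_1)/\delta$. Consider
\begin{equation}\label{eq:pen}
\inf\Big\{\lambda_0+\lambda\tp\omega\ \Big|\
V\tp\Big(\lambda_0N+\sum_{k=1}^{p+1}\lambda_kH_k-H_0\Big)V\succeq(E')\tp YE',\
Y\ge0,\ 0\le\lambda\le\Lambda\one\Big\}.
\end{equation}
Every feasible point satisfies $\phi(v)\le\lambda_0+\lambda\tp v$ for all $v$. Take
$\lambda_0=\dots=\lambda_p=c+1$, and take $\lambda_{p+1}$ and the entries of $Y$ positive
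and small. Since $(c+1)\operatorname{Id}-H_0\succeq\operatorname{Id}$, this is a strictly
feasible point, and it can be chosen of polynomial size. By conic duality, the value
of~\eqref{eq:pen} is
\[
\sup\{\ip{H_0}M-\Lambda\chi(M)\mid M\in\K(E),\ M_{00}=1\},\qquad
\chi(M)=\sum_{k=1}^{p+1}\max\{0,\ip{H_k}M-\omega_k\}.
\]
If $\chi(M)\le\delta$, the objective is at most $\phi(\omega+\delta\one)$. If
$\chi(M)>\delta$, it is at most $0$, because
$\ip{H_0}M\le c\operatorname{tr}M\le c(1+\|\omega\|_1+\chi(M))$. So the value
of~\eqref{eq:pen} is at most $\max\{0,\phi(\omega+\delta\one)\}$.

Add to~\eqref{eq:pen} the constraint
$\lambda_0+\lambda\tp\omega\le(c+2)(1+\|\omega\|_1)$. Our strictly feasible point
satisfies it strictly, so the value is unchanged. This constraint bounds $\lambda_0$
from above. Pairing the matrix inequality with $M^\circ$ then bounds $\lambda_0$ from
below and $Y$ from above, by numbers of polynomial size. The feasible set thus lies
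between two known balls whose centers and radii have polynomial size, and membership in
it is decidable in polynomial time. The ellipsoid method~\cite[Ch.~4]{GLS88}, followed
by a small move towards the center of the inner ball, returns an exactly feasible
rational point within $\delta$ of the optimal value in polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
For the first assertion, apply Lemma~\ref{lem:sdp} to each program~\eqref{eq:primal} and
use $\FR_l\ge X^0_l\ge0$.

For the second, delete from~\eqref{eq:g} the coordinates with $r_k=0$, on which $m$ and
$M$ vanish. Then $g_h(r)=\phi(\omega)$ for the positive vector $\omega=(1,r^2,\alpha)$,
where $\phi$ has the form of Lemma~\ref{lem:sdp} with matrix variable
$\left(\begin{smallmatrix}1&m\tp\\ m&M\end{smallmatrix}\right)$ and
$E=\operatorname{diag}(1,E^{ij})$. Scaling $(m,M)$ shows that
$\phi(t\omega)=\sqrt t\,\phi(\omega)$ for $t>0$. As $0\le\phi(\omega)\le R$, we get
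$\phi(\omega+\delta'\one)\le\phi(\omega)+R\delta'/\min_k\omega_k$. So the lemma, applied
with $\delta'=\delta/(1+R/\min_k\omega_k)$, gives $g_h(r)$ within $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Choose an integer $D\ge\max\{1,\ln(R/r_{\min})\}$ that is polynomial in the size of the
data. Put $\gamma=\delta/(4D)$, $\zeta=\delta/20$ and $\Delta=\gamma\zeta/4$. For
$\xi\in\rr^d$, let $[\xi]$ be its coordinatewise projection on $[0,D]^d$, and set
\[
\Phi(\xi)=(1-\gamma)\ln\big(G(\ur\exp[\xi])/\ur\big)\in[0,D]^d\enspace.
\]
By Prop.~\ref{prop:g}(1), $\Phi$ is monotone and
$\Phi(\xi+a\one)\le\Phi(\xi)+(1-\gamma)a\one$ for $a\ge0$. It is thus a contraction in
the maximum norm. Let $\xi^*$ be its fixed point and $u^*=\ur\exp\xi^*$.

The point $\xi=\ln(\mu/\ur)$ lies in $[0,D]^d$ and satisfies
$\Phi(\xi)=(1-\gamma)\xi\le\xi$. Iterating $\Phi$ from it gives $\xi^*\le\xi$. The fixed
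point equation gives $\ln(G(u^*)/u^*)=\gamma\ln(G(u^*)/\ur)\le\gamma D\one$. Hence
\begin{equation}\label{eq:ustar}
\ur\le u^*\le\mu,\qquad G(u^*)\le\exp(\delta/4)\,u^*\enspace.
\end{equation}

For $p\in\zz^d$, we can compute $\Phi(\Delta p)$ within $\Delta$ in deterministic
polynomial time. To do so, approximate the argument of $G$ by a rational vector with
small relative error, and apply Prop.~\ref{prop:eval}. The errors in the logarithm are
controlled by Prop.~\ref{prop:g}(1) and by $G\ge r_{\min}\one$. Let $S_l(p)=1$ if the
computed value of $\Phi_l(\Delta p)$ is at least $\Delta p_l$, and $S_l(p)=-1$ otherwise.

We claim that $(1,t)$ is consistent for $t=\lfloor(\xi^*-\zeta\one)/\Delta\rfloor$.
Suppose that $t_l-p_l=\max_k(t_k-p_k)\ge0$, and put $a=\zeta+\Delta(t_l-p_l)\ge\zeta$.
Then $\xi^*\le\Delta p+(a+\Delta)\one$ and $\xi^*_l\ge\Delta p_l+a$. Therefore
\[
\Phi_l(\Delta p)\ge\xi^*_l-(1-\gamma)(a+\Delta)\ge\Delta p_l+\gamma a-\Delta
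\ge\Delta p_l+3\Delta\enspace,
\]
so $S_l(p)=1$. Reversing the inequalities shows that
$(-1,\lceil(\xi^*+\zeta\one)/\Delta\rceil)$ is consistent too. Both targets have norm at
most $(D+2)/\Delta$. Hence Prop.~\ref{prop:search} returns, in polynomial time, a vector
$p$ with $\|\Delta p-\xi^*\|_\infty\le\zeta+\Delta\le2\zeta$.

Choose a rational $u$ of polynomial size between $\ur\exp(\Delta p+2\zeta\one)$ and
$\ur\exp(\Delta p+3\zeta\one)$. Then $u^*\le u\le\exp(\delta/4)\,u^*$.
By~\eqref{eq:ustar} and Prop.~\ref{prop:g}(1), we get $\ur\le u\le(1+\delta)\mu$ and
$G(u)\le\exp(\delta/2)\,u\le(1+\delta)u$.
\end{proof}

\end{document}
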